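# On high-dimensional variance estimation and the effective sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linearization, jackknife and bootstrap variance estimators can be badly biased when the number $p$ of predictors is comparable to the sample size $n$. Recent corrections for survey estimators are justified for equal inclusion probabilities and a constant error variance. We determine when a correction exists without these two restrictions. Inference is conditional on the sample, under a linear regression model with unknown, uniformly well-conditioned covariance matrices within clusters of bounded size. We assume that $p/n\to\kappa\in(0,1)$, that all but at most $\sqrt n$ predictors are Gaussian, and that the weights come from a smooth calibration method and have no extreme values. Let $n_{\rm eff}$ be Kish's effective number of clusters, computed from the final weights. We prove that replicate weights which estimate the model variance consistently, uniformly over the covariance matrices, exist if and only if $p/n_{\rm eff}\le 1+o_{\mathbb P}(1)$. Below this threshold, we give a closed-form estimator with correction factor $1-p/n_{\rm eff}$. Above it, we find the smallest overestimation, under constant variance, that conservative calibrated replicates can achieve, and we attain it. For the generalized regression estimator under simple random sampling with a negligible sampling fraction, the threshold is $\kappa\approx0.654$.

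**Key words:** Calibration; Effective sample size; Heteroscedasticity; Linear regression imputation; Phase transition; Replicate weights.

## 1 Introduction

A survey file usually comes with one column of final weights and several columns of replicate weights. The final weights reproduce the totals of $p$ predictors (Deville and Särndal, 1992). The replicate weights let a user compute a standard error for any variable in the file. Since the same columns serve every variable, they cannot be tailored to one variance structure. This is the requirement of robust variance estimation in the prediction approach; see Royall and Cumberland (1978) and Bell and McCaffrey (2002).

The requirement is hard to meet when $p/n\to\kappa>0$. Under Bernoulli sampling and a homoscedastic linear model, Eustache et al. (2025) showed that linearization underestimates the variance of the generalized regression (GREG) estimator, while the jackknife overestimates it. With nearly equal leverages and a small sampling fraction, multiplying the jackknife by $1-p/n$ removes the bias. They left the theory for unequal probabilities and for the bootstrap open. Bouhadra and Dagdoug (2026) proved that a leave-one-out estimator is asymptotically unbiased for Gaussian predictors, again under Bernoulli sampling and a constant variance. El Karoui and Purdom (2018) documented related failures of resampling in regression.

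Estimators that allow both many predictors and unequal variances are available in the regression literature. Cattaneo et al. (2018), building on Hartley et al. (1969), obtain consistency when the leverages stay below one half. Kline et al. (2020) and Jochmans (2022) allow larger leverages, at the price of a dependence on the regression coefficients. These estimators can be negative, so they cannot in general be written as a sum of squares of replicates. Exactly unbiased nonnegative estimation is a classical problem (Pukelsheim, 1981). For element sampling, it amounts to finding a correlation matrix with a prescribed null space, for which Saunderson et al. (2012) give a sufficient condition. These works do not locate the dimension at which replication stops being possible.

In this paper, we locate it under a linear model with Gaussian predictors, clusters of bounded size and weights without extreme values; see (H1)–(H3) in Section 4. For element sampling with final weights $w_k$, the answer involves only the effective sample size of Kish (1965), written with absolute values:
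$$n_{\rm eff}=\frac{\left(\sum_k|w_k|\right)^2}{\sum_kw_k^2}.$$
Our contributions are the following.

(i) If $p/n_{\rm eff}$ stays bounded away from one from below, the estimator
$$\left(1-\frac p{n_{\rm eff}}\right)\sum_k\frac{w_k^2\,\widetilde e_k^{\,2}}{(1-h_k)^2},\qquad h_k=\frac{p\,|w_k|}{\sum_\ell|w_\ell|},\tag{1}$$
is consistent for the model variance, uniformly over error variances with bounded ratios and bounded kurtosis. Here the $\widetilde e_k$ are residuals from a regression with weights $|w_k|/(1-h_k)$ and one additional predictor. The result covers unequal probabilities, nonlinear calibration and clustering.

(ii) If $p/n_{\rm eff}$ stays bounded away from one from above, no set of replicate weights has this property. The same is true of every standard error that is a seminorm of the data.

(iii) In that case, we determine the exact factor by which a conservative estimator of this kind must overestimate the variance under homoscedastic normal errors. A modification of (1) attains this factor.

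The proofs adapt three known tools: the inequality of Gordon (1988), the deletion of rows used in random matrix theory (Silverstein and Bai, 1995), and a change of variables of Kac–Rice type (Azaïs and Wschebor, 2009; Maillard et al., 2020). The last one handles the dependence of the weights on the predictors.

We use the following notation. The population $U$ has size $N$, the total of interest is $t_y=\sum_{k\in U}y_k$, and $d_k=1/\pi_k$ is the design weight of unit $k$. Sampling and nonresponse are non-informative. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\boldsymbol A\preceq\boldsymbol B$ when $\boldsymbol B-\boldsymbol A$ is positive semidefinite.

## 2 Linear estimation with calibrated weights

Let $S$ be the set of $n$ units whose $y$-values are observed. It is divided into clusters $S_1,\dots,S_M$, and element sampling corresponds to $M=n$. We consider the model
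$$\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol\epsilon,\tag{2}$$
where $\boldsymbol X\in\mathbb R^{n\times p}$ has rows $\mathbf x_k^\top$, has rank $p<n$, and includes the intercept. Given the sample and the predictors, the errors are centered and independent between clusters. Their covariance matrix $\boldsymbol\Sigma=\operatorname{diag}(\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_M)$ is unknown. The subscript $m$ refers to this conditional distribution.

For a constant $C>3$, let $\mathcal P_C$ be the set of models (2), with $\boldsymbol\beta$ unrestricted, for which some $\sigma>0$ satisfies
$$\boldsymbol\Sigma\succeq\sigma^2\boldsymbol I,\qquad\max_{k\in S}\mathbb E_m[\epsilon_k^4]\le C\sigma^4.$$

We study estimators $\widehat t=\boldsymbol w^\top\boldsymbol y$ whose weights solve
$$\boldsymbol w=F(\boldsymbol X\boldsymbol\lambda),\qquad\boldsymbol X^\top(\boldsymbol w-\boldsymbol o)=\boldsymbol\tau.\tag{3}$$
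The vectors $\boldsymbol o$ and $\boldsymbol\tau$ are given. The map $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with a symmetric positive definite Jacobian. It is therefore strictly monotone, and (3) has at most one solution. We write $\boldsymbol v:=\boldsymbol w-\boldsymbol o$. The target is
$$V:=\mathbb V_m(\widehat t\,)=\boldsymbol w^\top\boldsymbol\Sigma\boldsymbol w.$$

### 2.1 Model-assisted estimation

Take $o_k=1$ and $\boldsymbol\tau=\sum_{k\in U\setminus S}\mathbf x_k$. Then (3) calibrates the weights to the population totals. The choice $F(\boldsymbol u)_k=d_k(1+u_k)$ gives the GREG estimator, and $F(\boldsymbol u)_k=d_k\exp(u_k)$ gives generalized raking. Logit calibration is also included. Since $\mathbb E_m[\widehat t\,]=\mathbb E_m[t_y]$ for every sample, the design expectation of $V$ is the total variance of $\widehat t$. This is the target used by Eustache et al. (2025, Result 4.1).

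### 2.2 Deterministic linear regression imputation

Now let $S$ be the set of respondents and $S'$ the set of nonrespondents. After weighted linear regression imputation, the estimated total is $\boldsymbol w^\top\boldsymbol y$, where (3) holds with
$$F(\boldsymbol u)_k=d_k(1+u_k),\qquad o_k=d_k,\qquad\boldsymbol\tau=\sum_{k\in S'}d_k\mathbf x_k.$$
In this case, $V$ is the component of the variance due to the errors. The other component is the sampling variance of the estimated total of $\mathbf x_k^\top\boldsymbol\beta$, which we do not treat. That component vanishes if the imputed file is calibrated to the population totals of the predictors. The estimator is then the GREG estimator of Section 2.1, computed from the respondents.

### 2.3 A class of variance estimators

A replication variance estimator has the form $\sum_jc_j(\boldsymbol w^{(j)\top}\boldsymbol y-\widehat t\,)^2$, where $c_j\ge0$ and the replicate weights $\boldsymbol w^{(j)}$ do not depend on $\boldsymbol y$. These are exactly the nonnegative quadratic forms in $\boldsymbol y$ (Fay, 1984).

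Our lower bound applies more widely. We call $\widehat V$ a *seminorm estimator* if $\boldsymbol y\mapsto\widehat V^{1/2}$ is a seminorm that vanishes on the column space of $\boldsymbol X$. The seminorm may depend on the design, the predictors and independent random numbers. This class contains:

- the jackknife and the bootstrap of Rao and Wu (1988), when each replicate is recalibrated;
- nonnegative linearization and leave-one-out estimators;
- any rescaling of these by a positive factor that does not depend on $\boldsymbol y$.

A seminorm that does not vanish on the column space of $\boldsymbol X$ diverges along some direction of $\boldsymbol\beta$, while $V$ stays fixed. It therefore cannot be consistent uniformly over $\mathcal P_C$.

## 3 A bias-adjusted variance estimator

### 3.1 The effective sample size

Let $\boldsymbol w_i$ be the vector of weights in cluster $i$, let $s_i:=\|\boldsymbol w_i\|$, and define
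$$n_{\rm eff}:=\frac{\big(\sum_{i=1}^Ms_i\big)^2}{\sum_{i=1}^Ms_i^2}\le M.$$
For $\alpha\ge0$, let $\boldsymbol A_\alpha$ be the block diagonal matrix with blocks
$$\alpha\boldsymbol I+(s_i-\alpha)_+\,\boldsymbol w_i\boldsymbol w_i^\top/s_i^2,$$
where the second term is zero if $s_i=0$. Its eigenvalues are obtained by adding $n-M$ zeros to the list $s_1,\dots,s_M$ and raising every entry below $\alpha$ to $\alpha$. Note that $\operatorname{tr}(\boldsymbol A_0^2\boldsymbol\Sigma)=V$. Put
$$\nu(\boldsymbol A):=\frac{(\operatorname{tr}\boldsymbol A)^2}{\operatorname{tr}(\boldsymbol A^2)},\qquad\nu(\alpha):=\nu(\boldsymbol A_\alpha),\qquad\Lambda(\alpha):=\frac{\operatorname{tr}(\boldsymbol A_\alpha^2)}{\|\boldsymbol w\|^2}.$$
The function $\nu(\alpha)$ is continuous, equals $n_{\rm eff}$ at zero, and equals $n$ for large $\alpha$. We may thus define
$$\alpha_0:=\min\{\alpha\ge0:\nu(\alpha)\ge p\},\qquad\Lambda_*:=\Lambda(\alpha_0).\tag{4}$$
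Sections 4 and 5 show that $\Lambda_*$ is the smallest achievable inflation factor.

**Proposition 3.1.** *If $p\le n_{\rm eff}$, then $\Lambda_*=1$. If $p>n_{\rm eff}$, then*
$$\sqrt{p\Lambda_*}-\sqrt{n_{\rm eff}}\le\sqrt{n(\Lambda_*-1)},\qquad\Lambda_*\le\min\left\{\frac n{n-p},\Big(\frac p{n_{\rm eff}}\Big)^{p/(n-p)}\right\}.\tag{5}$$

Proof. See Appendix A.1. ■

In particular, $\Lambda_*\ge1+(\sqrt p-\sqrt{n_{\rm eff}})_+^2/n$. When $n_{\rm eff}/n$ is small, (5) shows that $\Lambda_*$ is close to $1/(1-p/n)$, the factor that Eustache et al. (2025) found for the jackknife.

### 3.2 The estimator

Let $\boldsymbol A\succeq0$ be block diagonal with $\nu(\boldsymbol A)>p$, and let $\boldsymbol A^+$ be its Moore–Penrose inverse. Define
$$\mathcal M_{\boldsymbol A}:=\{\boldsymbol\delta\in\operatorname{range}(\boldsymbol A):\boldsymbol X^\top\boldsymbol\delta=0,\ \boldsymbol v^\top\boldsymbol\delta=0\},\qquad\boldsymbol\Theta:=\boldsymbol A^+-\frac p{\operatorname{tr}\boldsymbol A}\boldsymbol I.$$
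If the columns of $\boldsymbol E$ form a basis of $\mathcal M_{\boldsymbol A}$, put
$$\boldsymbol G_{\boldsymbol A}:=\boldsymbol E(\boldsymbol E^\top\boldsymbol\Theta\boldsymbol E)^{-1}\boldsymbol E^\top,\qquad\widehat V(\boldsymbol A):=\Big(1-\frac p{\nu(\boldsymbol A)}\Big)\|\boldsymbol G_{\boldsymbol A}\boldsymbol y\|^2.\tag{6}$$
We set $\boldsymbol G_{\boldsymbol A}=0$ if the inverse does not exist. With $\eta_n:=1/\log n$ and $p<(1-\eta_n)n$, the proposed estimator is
$$\widehat V_{\rm eff}:=\widehat V(\boldsymbol A_{\alpha_1}),\qquad\alpha_1:=\min\{\alpha\ge0:(1-\eta_n)\nu(\alpha)\ge p\}.\tag{7}$$
It is a replication estimator. With $\boldsymbol A=\boldsymbol A_{\alpha_1}$, the $j$th replicate is $\boldsymbol w$ plus the $j$th column of $\boldsymbol G_{\boldsymbol A}$, and $c_j=1-p/\nu(\boldsymbol A)$. Every replicate reproduces the same totals as $\boldsymbol w$. The replicate weights need not be positive.

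When $p\le(1-\eta_n)n_{\rm eff}$, we have $\alpha_1=0$, and (7) requires only one regression on cluster totals. Let
$$\widehat y_i:=\sum_{k\in S_i}w_ky_k,\qquad\widehat{\mathbf x}_i:=\sum_{k\in S_i}w_k(\mathbf x_k^\top,v_k)^\top,\qquad h_i:=\frac{p\,s_i}{\sum_js_j}.$$

**Proposition 3.2.** *Suppose that $\alpha_1=0$, that the inverse in (6) exists, and that no $h_i$ equals one. Omit the clusters with $s_i=0$. Then the equation*
$$\sum_i\frac{\widehat{\mathbf x}_i(\widehat y_i-\widehat{\mathbf x}_i^\top\widetilde{\boldsymbol\beta})}{s_i(1-h_i)}=0$$
*has a solution, and every solution satisfies*
$$\widehat V_{\rm eff}=\Big(1-\frac p{n_{\rm eff}}\Big)\sum_i\frac{(\widehat y_i-\widehat{\mathbf x}_i^\top\widetilde{\boldsymbol\beta})^2}{(1-h_i)^2}.\tag{8}$$

Proof. See Appendix A.2. ■

For element sampling, (8) is (1). Some $h_i$ may exceed one, in which case the corresponding regression weights are negative. Our results allow this.

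### 3.3 Explaining the correction factor

The following informal argument, for element sampling, is not used in the proofs. The regression weights in (1) make the leverage of unit $k$ close to $h_k$. Thus $\widetilde e_k/(1-h_k)$ behaves like a deleted residual. Its variance is about $\sigma_k^2+R$, where $\sigma_k^2=\mathbb V_m(\epsilon_k)$ and the prediction error $R$ satisfies
$$R\approx p^{-1}\sum_kh_k^2(\sigma_k^2+R).$$
Because $h_k^2$ is proportional to $w_k^2$, the prediction error depends on the unknown variances through the same combination as $V$. The expectation $T\approx\sum_kw_k^2(\sigma_k^2+R)$ of the sum in (1) then satisfies
$$T\approx V+(p/n_{\rm eff})\,T.$$
One scalar factor therefore corrects the bias for all variance patterns at once.

## 4 Bias: The adjusted estimator

We consider a sequence of surveys with $n\to\infty$. The symbol $\mathbb P$ refers to the distribution of the predictors, given the sample and the response indicators. We use the following conditions.

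**(H1)** We have $p/n\to\kappa\in(0,1)$, and the cluster sizes are at most a constant $b$.

**(H2)** After a nonrandom invertible linear change of the predictors, $\boldsymbol X=[\boldsymbol X_0,\boldsymbol Z]$. The matrix $\boldsymbol X_0$ is nonrandom, has $q\le\sqrt n$ linearly independent columns, and contains the intercept. The entries of $\boldsymbol Z$ are independent standard normal variables. The clusters, $F$, $\boldsymbol o$ and the first $q$ components $\boldsymbol\tau_0$ of $\boldsymbol\tau$ are nonrandom. The vector $\boldsymbol\tau_1$ of remaining components is independent of $\boldsymbol Z$ and has a density. Equation (3) has a solution with probability tending to one.

**(H3)** For some nonrandom $K_n=n^{o(1)}$ with $K_n\ge1$, with probability tending to one,
$$\max_{k\in S}|w_k|\le\frac{K_n}{n}\sum_{k\in S}|w_k|.$$

In Sections 2.1 and 2.2, the distributional part of (H2) holds if selection and response depend only on the first $q$ predictors, and the others follow a normal linear regression on them, independently across units. It suffices that $U\setminus S$, respectively $S'$, be nonempty. The parameters of that regression need not be known. Condition (H3) concerns observed quantities only. For linear weights, it follows from familiar conditions.

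**Proposition 4.1.** *Assume (H1) and (H2), and consider the GREG weights of Section 2.1 or the imputation weights of Section 2.2. Suppose that $q$, the entries of $\boldsymbol X_0$ and $\max_Sd_k/\min_Sd_k$ are bounded, and that $\boldsymbol X_0^\top\boldsymbol X_0\succeq cn\boldsymbol I$ for some $c>0$. Then (H3) holds.*

Proof. See Appendix A.3. ■

**Result 4.1.** *Assume (H1)–(H3), fix $C>3$, and let $V^+:=\operatorname{tr}(\boldsymbol A_{\alpha_1}^2\boldsymbol\Sigma)$. With probability tending to one, the inverse defining $\widehat V_{\rm eff}$ exists and*
$$\sup_{\mathcal P_C}\frac{\mathbb E_m\big[(\widehat V_{\rm eff}-V^+)^2\big]}{V^2}\le n^{-1+o(1)}.\tag{9}$$
*Moreover:*

*i) If $p\le(1-\eta_n)n_{\rm eff}$, then $V^+=V$.*

*ii) In all cases,*
$$V\le V^+\le V+\{\Lambda_*-1+o(1)\}\,\|\boldsymbol\Sigma\|\,\|\boldsymbol w\|^2.$$
*If $\boldsymbol\Sigma$ is proportional to the identity, then $V^+=\{\Lambda_*+o(1)\}V$.*

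Proof. See Appendix A.4. ■

**Corollary 4.1.** *Assume (H1)–(H3). Uniformly over $\mathcal P_C$, the normal confidence interval based on $\widehat t$ and $\widehat V_{\rm eff}$ covers $\mathbb E_m[\widehat t\,]$ with conditional probability at least its nominal level, up to $o_{\mathbb P}(1)$. If $p/n_{\rm eff}\le1+o_{\mathbb P}(1)$, the coverage converges to the nominal level. In the setting of Section 2.1, the same statements hold for $t_y$, provided that $n/N\to0$ and $\mathbb V_m(t_y)=O(N\sigma^2)$.*

Proof. See Appendix A.4. ■

**Remark 4.1.** It is not necessary to release $n$ replicates. With $\boldsymbol A=\boldsymbol A_{\alpha_1}$ and independent standard normal vectors $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_B$, take the bootstrap weights
$$\boldsymbol w^{(j)}=\boldsymbol w+\{1-p/\nu(\boldsymbol A)\}^{1/2}\boldsymbol G_{\boldsymbol A}\boldsymbol\zeta_j.$$
Given the data, their mean squared deviation $B^{-1}\sum_j(\boldsymbol w^{(j)\top}\boldsymbol y-\widehat t\,)^2$ is distributed as $\widehat V_{\rm eff}\,\chi_B^2/B$.

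## 5 Bias: All seminorm estimators

We now show that the factor $\Lambda_*$ cannot be improved. Let $\mathbb P_{\boldsymbol\Sigma}$ denote model (2) with normal errors of covariance $\boldsymbol\Sigma$.

**Result 5.1.** *Assume (H1) and (H2). With probability tending to one, there is a block diagonal matrix $\boldsymbol\Sigma_*$ such that*
$$0\preceq\boldsymbol\Sigma_*\preceq\frac n{n-p}\boldsymbol I,\qquad\boldsymbol w^\top\boldsymbol\Sigma_*\boldsymbol w=\{\Lambda_*+o(1)\}\|\boldsymbol w\|^2,$$
*and the following holds. For every $t\in[0,1)$, every seminorm estimator $\widehat V$ and every $x\ge0$, the matrix $\boldsymbol\Sigma_t:=(1-t)\boldsymbol I+t\boldsymbol\Sigma_*$ satisfies*
$$\mathbb P_{\boldsymbol I}(\widehat V\le x)\le\Big(\frac n{n-p}\Big)^{1/2}\mathbb P_{\boldsymbol\Sigma_t}(\widehat V\le x).\tag{10}$$

Proof. See Appendix A.5. ■

When $p>n_{\rm eff}$, moving from $\boldsymbol I$ toward $\boldsymbol\Sigma_*$ makes the point estimator more variable. Yet, apart from one direction, it does not make the residuals more variable. For element sampling, the least favorable variances are proportional to $(1-\alpha_0/|w_k|)_+$.

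We call $\widehat V$ *uniformly consistent* over $\mathcal P_C$ if, for every $c>0$,
$$\sup_{\mathcal P_C}\mathbb P_m\big(|\widehat V/V-1|\ge c\big)=o_{\mathbb P}(1).$$
We call it *conservative* if $\sup_{\mathcal P_C}\mathbb P_m(\widehat V/V\le1-c)=o_{\mathbb P}(1)$ for all $c>0$ and $C>3$. Results 4.1 and 5.1 together give the main conclusion of the paper.

**Result 5.2.** *Assume (H1)–(H3).*

*i) For any fixed $C>3$, a seminorm estimator that is uniformly consistent over $\mathcal P_C$ exists if and only if*
$$p/n_{\rm eff}\le1+o_{\mathbb P}(1).$$
*In that case, the replication estimator $\widehat V_{\rm eff}$ is uniformly consistent.*

*ii) Under homoscedastic independent normal errors, every conservative seminorm estimator satisfies $\widehat V/V\ge\Lambda_*-o(1)$ in probability. The estimator $\widehat V_{\rm eff}$ is conservative, and under these errors $\widehat V_{\rm eff}/V-\Lambda_*\to0$ in probability.*

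Proof. See Appendix A.6. ■

Since $n_{\rm eff}\le M$, uniform consistency is impossible under these conditions when $\liminf p/M>1$. This can occur with a small value of $p/n$.

**Remark 5.1.** The obstruction is not a lack of information in the sample. Under (H1)–(H3), with $\gamma:=\|\boldsymbol w\|^2/(n-p)$, the difference of two replication estimators
$$\widehat V\big((\boldsymbol A_0^2+\gamma\boldsymbol I)^{1/2}\big)-\widehat V\big(\gamma^{1/2}\boldsymbol I\big)$$
is uniformly consistent for every $\kappa<1$; see Appendix A.6. This difference may be negative.

**Remark 5.2.** The matrix $\boldsymbol\Sigma_*$ depends on the realized weights. Thus Result 5.2 concerns validity for all covariance structures on the sample at hand. It does not exclude consistency under a single structure specified in advance, such as a constant variance.

## 6 The threshold under equal probabilities

Calibration makes the weights unequal even when the design weights are equal. The threshold is therefore reached well before $p=n$.

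**Result 6.1.** *Consider element sampling with equal design weights and $p/n\to\kappa\in(0,1)$. Suppose that the predictors other than the intercept are i.i.d. nondegenerate normal vectors, independent of selection and response. Consider either the GREG estimator with limiting sampling fraction $f\in[0,1)$, or the imputed estimator with limiting response rate $f\in[0,1)$. Let $g$ be standard normal. Then*
$$\frac{n_{\rm eff}}n\xrightarrow{\ \mathbb P\ }\psi_f(\kappa):=\frac{(\mathbb E|1+\varsigma g|)^2}{1+\varsigma^2},\qquad\varsigma^2:=\frac{(1-f)\kappa}{1-\kappa}.$$
*The equation $\psi_f(\kappa)=\kappa$ has a unique solution $\kappa_f\in(2/\pi,1)$. Uniformly consistent seminorm estimators of $V$ exist if and only if $\kappa\le\kappa_f$.*

Proof. See Appendix A.7. ■

Solving the equation numerically gives $\kappa_0\approx0.654$ and $\kappa_{1/2}\approx0.68$. The first value applies to the GREG estimator with a negligible sampling fraction. The second applies to imputation with a response rate of one half.

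## 7 Final remarks

Under (H1)–(H3), the number of calibration totals that replicate weights can support is Kish's effective number of clusters. Below that number, a suitably weighted regression and the factor $1-p/n_{\rm eff}$ remove the bias under unequal probabilities, unequal variances and correlation within clusters. Above it, no adjustment of the jackknife or the bootstrap within the class of Section 2.3 is uniformly consistent, and the unavoidable inflation is given by (4). Both $n_{\rm eff}$ and $\Lambda_*$ can be computed before any survey variable is examined.

The results rely on a correct linear mean, and we make no purely design-based claim. Some assumption on the predictors is needed. With post-strata of two equally weighted units each, an exactly unbiased sum of squares exists, whatever the variation of the weights between post-strata. We have not proved that the threshold extends to other continuous distributions or to clusters of growing size. For a given file, the bias of (7) can be assessed without (H2), by comparing the diagonal blocks of its quadratic form with $\boldsymbol w_i\boldsymbol w_i^\top$. The finite-sample behavior of the estimator remains to be studied by simulation.

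# Appendices

## A Proofs

The lemmas used below are stated and proved in Appendix B. In asymptotic statements, $n$ is taken sufficiently large.

### A.1 Proof of Proposition 3.1

Let $\boldsymbol s\in\mathbb R^n$ be $(s_1,\dots,s_M)$ completed by zeros. Let $a_k=\max(s_k,\alpha)$, and let $j$ be the number of entries of $\boldsymbol s$ below $\alpha$. Except at finitely many values of $\alpha$,
$$(\log\Lambda)'=\frac{2\alpha j}{\|\boldsymbol a\|^2},\qquad(\log\nu)'=\frac{2j}{\sum_ka_k}-\frac{2\alpha j}{\|\boldsymbol a\|^2}.$$
Since $n\alpha\le\sum_ka_k$, we obtain $(\log\nu)'\ge(n/\nu-1)(\log\Lambda)'\ge0$. Hence, for $\alpha\le\alpha'$ with $\nu(\alpha')<n$,
$$\frac{\Lambda(\alpha')}{\Lambda(\alpha)}\le\left\{\frac{\nu(\alpha')}{\nu(\alpha)}\right\}^{\nu(\alpha')/\{n-\nu(\alpha')\}}.\tag{11}$$

If $p\le n_{\rm eff}$, then $\alpha_0=0$ and $\Lambda_*=1$. Otherwise $\nu(\alpha_0)=p$, and (11) applied to $0$ and $\alpha_0$ gives $\Lambda_*\le(p/n_{\rm eff})^{p/(n-p)}$.

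At $\alpha=\alpha_0$, we have $n\alpha_0\le\sum_ka_k=\sqrt p\,\|\boldsymbol a\|$. Thus
$$\|\boldsymbol a\|^2\le\|\boldsymbol s\|^2+n\alpha_0^2\le\|\boldsymbol s\|^2+(p/n)\|\boldsymbol a\|^2,$$
which gives $\Lambda_*\le n/(n-p)$. Finally, $a_k\ge s_k\ge0$ implies
$$\sqrt p\,\|\boldsymbol a\|-\sqrt{n_{\rm eff}}\,\|\boldsymbol s\|=\sum_k(a_k-s_k)\le\sqrt n\,\|\boldsymbol a-\boldsymbol s\|\le\sqrt{n(\|\boldsymbol a\|^2-\|\boldsymbol s\|^2)}.$$
Dividing by $\|\boldsymbol s\|$ completes the proof. ■

### A.2 Proof of Proposition 3.2

Take $\boldsymbol A=\boldsymbol A_0$. The vector $\boldsymbol\delta=\boldsymbol G_{\boldsymbol A}\boldsymbol y$ is the unique element of $\mathcal M_{\boldsymbol A}$ such that $\boldsymbol\Theta\boldsymbol\delta-\boldsymbol y$ is orthogonal to $\mathcal M_{\boldsymbol A}$.

The vectors $\boldsymbol w_i/s_i$, extended by zeros, form an orthonormal basis of the range of $\boldsymbol A$. In this basis, $\boldsymbol\Theta$ is diagonal with entries $(1-h_i)/s_i$, and $\mathcal M_{\boldsymbol A}$ is defined by $\sum_i\delta_i\widehat{\mathbf x}_i/s_i=0$. The orthogonality condition therefore says that
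$$(1-h_i)\delta_i=\widehat y_i-\widehat{\mathbf x}_i^\top\widetilde{\boldsymbol\beta}$$
for some $\widetilde{\boldsymbol\beta}$. Membership in $\mathcal M_{\boldsymbol A}$ is then the stated equation, and $\|\boldsymbol\delta\|^2=\sum_i\delta_i^2$ gives (8). ■

### A.3 Proof of Proposition 4.1

Let $\boldsymbol H=\sum_{k\in S}d_k\mathbf x_k\mathbf x_k^\top$ and $\boldsymbol\tau'=\boldsymbol X^\top\boldsymbol o+\boldsymbol\tau=\boldsymbol X^\top\boldsymbol w$. Since the intercept is included, $w_k=d_k\mathbf x_k^\top\boldsymbol H^{-1}\boldsymbol\tau'$. The vector
$$\boldsymbol\lambda_k:=(\boldsymbol H-d_k\mathbf x_k\mathbf x_k^\top)^{-1}(\boldsymbol\tau'-o_k\mathbf x_k)$$
is independent of $\mathbf x_k$. The Sherman–Morrison formula gives $|w_k|\le d_k|\mathbf x_k^\top\boldsymbol\lambda_k|+|o_k|$.

With probability tending to one, the following three statements hold for all $k$.

1. By the normal tail bound, $|\mathbf x_k^\top\boldsymbol\lambda_k|\le\|\boldsymbol\lambda_k\|\log n$.
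2. By fact (F2) of Appendix B, $\|\boldsymbol X\|=O(\sqrt n)$.
3. After row $k$ is deleted, the smallest singular value of $\boldsymbol X$ is at least a constant times $\sqrt n$. This is true of $\boldsymbol X_0$ by assumption, and of the projection of $\boldsymbol Z$ orthogonally to $\boldsymbol X_0$ by (F2). These two bounds and $\|\boldsymbol Z\|=O(\sqrt n)$ give it for $\boldsymbol X$.

Moreover, $\|\boldsymbol\tau'-o_k\mathbf x_k\|\le\|\boldsymbol X\|(\|\boldsymbol w\|+|o_k|)$. In both settings,
$$\max_k|o_k|=O\Big(n^{-1}\sum_kw_k\Big)=O(\|\boldsymbol w\|/\sqrt n).$$
It follows that $\max_k|w_k|=O(\|\boldsymbol w\|\log n/\sqrt n)$. Squaring and using $\|\boldsymbol w\|^2\le\max_k|w_k|\sum_k|w_k|$ gives (H3) with $K_n=O(\log^2n)$. ■

### A.4 Proof of Result 4.1 and Corollary 4.1

By (H1) and (H3), $\max_is_i\le bK_n\sum_is_i/n$. Since $\operatorname{tr}\boldsymbol A_\alpha\ge\max(\sum_is_i,n\alpha)$, we have $\|\boldsymbol A_\alpha\|\le bK_n\operatorname{tr}(\boldsymbol A_\alpha)/n$ for every $\alpha$. Lemma 4 therefore applies to $\boldsymbol A_{\alpha_1}$.

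If $\alpha_1>0$, then $\nu(\alpha_1)=p/(1-\eta_n)$ and $\nu(\alpha_0)\ge p$. By (11),
$$\Lambda(\alpha_1)=\Lambda_*\{1+O(\eta_n)\}.$$
This also holds if $\alpha_1=0$. By (5), $\operatorname{tr}(\boldsymbol A_{\alpha_1}^2)=O(\|\boldsymbol w\|^2)$. Since $V\ge\sigma^2\|\boldsymbol w\|^2$, Lemma 4 gives (9).

The matrix $\boldsymbol A_{\alpha_1}^2-\boldsymbol A_0^2$ is positive semidefinite, has trace $\{\Lambda(\alpha_1)-1\}\|\boldsymbol w\|^2$, and vanishes when $\alpha_1=0$. This proves i) and ii).

For the corollary, $\widehat t-\mathbb E_m[\widehat t\,]$ is a sum of independent cluster terms. The sum of their fourth moments, divided by $V^2$, is
$$O\Big(\max_is_i^2\Big/\sum_is_i^2\Big)=O(K_n^2/n),$$
uniformly over $\mathcal P_C$. Lyapunov's theorem and Result 4.1 give the lower bound on the coverage.

If $p/n_{\rm eff}\le1+o_{\mathbb P}(1)$, then $\Lambda_*\to1$ by (5). Since $\|\boldsymbol\Sigma\|\le b\sqrt C\sigma^2$, we obtain $V^+/V\to1$ uniformly, so the coverage converges to the nominal level.

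In Section 2.1, $\sum_kw_k=N$, and hence $V\ge\sigma^2N^2/n$. Under the additional conditions, $t_y-\mathbb E_m[t_y]$ is therefore negligible relative to $\sqrt V$. ■

### A.5 Proof of Result 5.1

If $p\le n_{\rm eff}$, take $\boldsymbol\Sigma_*=\boldsymbol I$. Otherwise, let $\boldsymbol A=\boldsymbol A_{\alpha_0}$. Then $\alpha_0>0$ and $(\operatorname{tr}\boldsymbol A)^2=p\operatorname{tr}(\boldsymbol A^2)$. With $\rho_n=3\sqrt n\log n$, define
$$\boldsymbol\Sigma_*:=\frac{\operatorname{tr}\boldsymbol A}{\operatorname{tr}\boldsymbol A-\alpha_0(p-\rho_n)}\,(\boldsymbol I-\alpha_0\boldsymbol A^{-1}).$$
Since $\boldsymbol A\succeq\alpha_0\boldsymbol I$, we have $\operatorname{tr}\boldsymbol A\ge n\alpha_0$ and $0\preceq\boldsymbol\Sigma_*\preceq n(n-p)^{-1}\boldsymbol I$.

**Step 1: The variance of the point estimator.** With $a_k=\max(s_k,\alpha_0)$,
$$\boldsymbol w^\top(\boldsymbol I-\alpha_0\boldsymbol A^{-1})\boldsymbol w=\sum_{k=1}^na_k^2\Big(1-\frac{\alpha_0}{a_k}\Big)=\operatorname{tr}(\boldsymbol A^2)\Big(1-\frac{\alpha_0p}{\operatorname{tr}\boldsymbol A}\Big).$$
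Therefore,
$$\boldsymbol w^\top\boldsymbol\Sigma_*\boldsymbol w=\Lambda_*\|\boldsymbol w\|^2\,\frac{\operatorname{tr}\boldsymbol A-\alpha_0p}{\operatorname{tr}\boldsymbol A-\alpha_0(p-\rho_n)}.$$
The last factor lies between $1-\rho_n/(n-p)$ and $1$.

**Step 2: The variance of the residuals.** Let $\mathcal N=\ker\boldsymbol X^\top$. Every $\boldsymbol\delta\in\mathcal N$ orthogonal to $\boldsymbol v$ satisfies $\widetilde{\boldsymbol Z}^\top\boldsymbol\delta=0$, where $\widetilde{\boldsymbol Z}$ is given by Lemma 1. The matrix $\boldsymbol A$ is a function of $\boldsymbol w$. By Lemmas 1 and 2, with probability tending to one, all such $\boldsymbol\delta$ satisfy
$$\boldsymbol\delta^\top\boldsymbol A^{-1}\boldsymbol\delta\ge\frac{p-\rho_n}{\operatorname{tr}\boldsymbol A}\|\boldsymbol\delta\|^2.$$
Equivalently, $\boldsymbol\delta^\top\boldsymbol\Sigma_*\boldsymbol\delta\le\|\boldsymbol\delta\|^2$.

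Let $\boldsymbol\Gamma$ be the covariance, under $\mathbb P_{\boldsymbol\Sigma_t}$, of the projection of $\boldsymbol\epsilon$ on $\mathcal N$, viewed as an operator on $\mathcal N$. It is positive definite. By the Courant–Fischer theorem, at most one of its eigenvalues exceeds one. That eigenvalue is at most $n/(n-p)$.

**Step 3: Comparison of the two models.** Obtain $\boldsymbol\Gamma'$ from $\boldsymbol\Gamma$ by lowering the exceptional eigenvalue, if there is one, to one. Then $\boldsymbol\Gamma'\preceq\boldsymbol I$. The centered normal density with covariance $\boldsymbol\Gamma'$ is at most $\{n/(n-p)\}^{1/2}$ times the density with covariance $\boldsymbol\Gamma$.

A seminorm estimator depends only on the projection of $\boldsymbol\epsilon$ on $\mathcal N$, and $\{\widehat V\le x\}$ is a symmetric convex set. The probability of such a set under a centered normal distribution cannot increase when the covariance increases (Anderson, 1955). Its probability under $\boldsymbol I$ is thus at most its probability under $\boldsymbol\Gamma'$. The density bound gives (10). For a randomized estimator, we condition on its random numbers and average. ■

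### A.6 Proof of Result 5.2 and Remark 5.1

The statements about $\widehat V_{\rm eff}$ follow from Result 4.1 and (5), as in Appendix A.4.

For the lower bounds, fix $t,c\in(0,1)$ and apply (10) with $x=(1-c)\boldsymbol w^\top\boldsymbol\Sigma_t\boldsymbol w$. If $\mathbb P_{\boldsymbol\Sigma_t}(\widehat V\le x)=o_{\mathbb P}(1)$, then
$$\mathbb P_{\boldsymbol I}\Big[\widehat V/V\le(1-c)\{1+t(\Lambda_*-1)+o(1)\}\Big]=o_{\mathbb P}(1).\tag{12}$$
For each fixed $t<1$, the model $\mathbb P_{\boldsymbol\Sigma_t}$ belongs to some fixed class $\mathcal P_C$. Since $\Lambda_*$ is bounded, letting $t\uparrow1$ and $c\downarrow0$ proves ii).

For i), fix $C>3$. If $t>0$ is small enough, both $\mathbb P_{\boldsymbol I}$ and $\mathbb P_{\boldsymbol\Sigma_t}$ belong to $\mathcal P_C$. Suppose that $p/n_{\rm eff}\le1+o_{\mathbb P}(1)$ fails. By (5), there is $c'>0$ such that $\mathbb P(\Lambda_*>1+c')$ does not tend to zero. For small $c$, consistency under $\mathbb P_{\boldsymbol\Sigma_t}$ then contradicts, through (12), consistency under $\mathbb P_{\boldsymbol I}$.

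For Remark 5.1, let $\boldsymbol A=(\boldsymbol A_0^2+\gamma\boldsymbol I)^{1/2}$. Then
$$\frac{\nu(\boldsymbol A)}n\ge\frac{n\gamma}{\|\boldsymbol w\|^2+n\gamma}=\frac1{2-p/n}\longrightarrow\frac1{2-\kappa}>\kappa.$$
Also, $\|\boldsymbol A\|\le\max_is_i+\sqrt\gamma\le2bK_n\operatorname{tr}(\boldsymbol A)/n$. Lemma 4 applies to $\boldsymbol A$ and to $\gamma^{1/2}\boldsymbol I$. The squares of these matrices have traces of order $\|\boldsymbol w\|^2$, and their difference is $\boldsymbol A_0^2$. This proves the remark. ■

### A.7 Proof of Result 6.1

After division by the common design weight, the imputation weights are GREG weights with the full sample in the role of $U$. It therefore suffices to treat the GREG estimator, and we may standardize the predictors.

Let $\boldsymbol Z_c$ be $\boldsymbol Z$ with centered columns. Let $\boldsymbol\Delta$ be the difference between the means of the normal predictors over $U\setminus S$ and over $S$. Then
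$$\boldsymbol w=\frac Nn\mathbf 1+\boldsymbol w_\perp,\qquad\boldsymbol w_\perp=(N-n)\boldsymbol Z_c(\boldsymbol Z_c^\top\boldsymbol Z_c)^{-1}\boldsymbol\Delta.$$
The vector $\boldsymbol\Delta$ is independent of $\boldsymbol Z_c$ and centered normal, with covariance $N\boldsymbol I/\{n(N-n)\}$. By the distribution of Hotelling's statistic,
$$\frac{\|\boldsymbol w_\perp\|^2}{n(N/n)^2}\overset d=\Big(1-\frac nN\Big)\frac{\chi^2_{p-1}}{\chi^2_{n-p+1}}\xrightarrow{\ \mathbb P\ }\varsigma^2.$$
By rotational invariance, the direction of $\boldsymbol w_\perp$ is uniform in the orthogonal complement of $\mathbf 1$. It is thus distributed as the direction of a standard normal vector from which its sample mean has been subtracted. The law of large numbers gives the limit of $n_{\rm eff}/n$.

Put $a=1/\varsigma$, and let $\Phi$ and $\varphi$ be the normal distribution function and density. Then
$$\psi_f(\kappa)=\frac{[a\{2\Phi(a)-1\}+2\varphi(a)]^2}{1+a^2}.$$
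Its derivative in $a$ has the sign of $2\Phi(a)-1-2a\varphi(a)>0$. Hence $\psi_f$ decreases from $1$ to $2/\pi$ on $(0,1)$. This proves the existence and uniqueness of $\kappa_f$. Proposition 4.1 and Result 5.2 complete the proof. ■

## B Technical lemmas

We assume (H1) and (H2), and put $r:=p-q-2$ and $\rho_n:=3\sqrt n\log n$. A *Gaussian matrix* has independent standard normal entries. We use the following facts for an $n'\times r'$ Gaussian matrix $\boldsymbol W$ with rows $\mathbf z_k^\top$.

**(F1)** (Gordon, 1988.) If $\mathcal K$ is a nonempty closed subset of the unit sphere of $\mathbb R^{n'}$ and $\boldsymbol g$ is standard normal, then
$$\mathbb E\min_{\boldsymbol\delta\in\mathcal K}\|\boldsymbol W^\top\boldsymbol\delta\|\ge\sqrt{r'}-1-\mathbb E\max_{\boldsymbol\delta\in\mathcal K}\boldsymbol g^\top\boldsymbol\delta.$$

**(F2)** (Davidson and Szarek, 2001.) If $n'\ge r'$, then with probability at least $1-2e^{-x^2/2}$, all singular values of $\boldsymbol W$ are within $\sqrt{r'}+x$ of $\sqrt{n'}$.

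**(F3)** (Hanson–Wright inequality; Rudelson and Vershynin, 2013.) For a fixed matrix $\boldsymbol B$, fixed $k,l$ and $r'\le n$, with probability at least $1-2e^{-c\log^2n}$,
$$\big|\mathbf z_k^\top\boldsymbol B\mathbf z_l-\mathbf 1\{k=l\}\operatorname{tr}\boldsymbol B\big|\le\|\boldsymbol B\|\sqrt n\log n.$$

The first lemma allows us to treat the weights as fixed.

**Lemma 1.** *Let $\mathcal E$ be the event that (3) has a solution. On an enlarged probability space, one can define on $\mathcal E$ an $n\times r$ matrix $\widetilde{\boldsymbol Z}$, with columns in the column space of $[\boldsymbol X,\boldsymbol v]$, that has the following property. If a jointly measurable family of sets $\mathcal B_{\boldsymbol w}\subset\mathbb R^{n\times r}$ has standard Gaussian measure at most $\varepsilon$ for every fixed $\boldsymbol w$, then*
$$\mathbb P\big(\mathcal E\cap\{\widetilde{\boldsymbol Z}\in\mathcal B_{\boldsymbol w}\}\big)\le p\sqrt\varepsilon.$$

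Proof. **Step 1: A bound for determinants.** Let $\boldsymbol W$ be an $n\times r$ Gaussian matrix, let $\boldsymbol H\succeq0$, and put $D=\det(\boldsymbol W^\top\boldsymbol H\boldsymbol W)$. We claim that
$$(\mathbb ED^2)^{1/2}\le p\,\mathbb ED.\tag{13}$$
By rotational invariance, we may take $\boldsymbol H$ diagonal. By the Cauchy–Binet formula, $D$ is then a nonnegative linear combination of squared $r\times r$ minors of $\boldsymbol W$. Each is distributed as a product $\chi_1^2\cdots\chi_r^2$ of independent variables. The ratio of its second moment to its squared mean is
$$\prod_{j=1}^r\frac{j+2}j=\frac{(r+1)(r+2)}2\le p^2.$$
Minkowski's inequality gives (13).

**Step 2: A change of variables.** For $\boldsymbol\xi\in\mathbb R^n$, consider the equation
$$\boldsymbol X_0^\top\{F(\boldsymbol X_0\boldsymbol\lambda_0+\boldsymbol\xi)-\boldsymbol o\}=\boldsymbol\tau_0$$
in $\boldsymbol\lambda_0$. It has at most one solution. By the implicit function theorem, the set $\mathcal O$ of $\boldsymbol\xi$ for which it has a solution is open, and
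$$\boldsymbol v(\boldsymbol\xi):=F(\boldsymbol X_0\boldsymbol\lambda_0(\boldsymbol\xi)+\boldsymbol\xi)-\boldsymbol o$$
is continuously differentiable on $\mathcal O$. Writing $F'$ for the Jacobian of $F$, the Jacobian of $\boldsymbol v(\cdot)$ is
$$\boldsymbol J(\boldsymbol\xi)=F'-F'\boldsymbol X_0(\boldsymbol X_0^\top F'\boldsymbol X_0)^{-1}\boldsymbol X_0^\top F'\succeq0.$$

Equation (3) is equivalent to $\boldsymbol Z^\top\boldsymbol v(\boldsymbol Z\boldsymbol\lambda_1)=\boldsymbol\tau_1$, with $\boldsymbol Z\boldsymbol\lambda_1\in\mathcal O$. Almost surely, $\boldsymbol X$ has full rank. The left side is then injective in $\boldsymbol\lambda_1$, by uniqueness in (3). Its Jacobian $\boldsymbol Z^\top\boldsymbol J\boldsymbol Z$ is positive definite, being a Schur complement of $\boldsymbol X^\top F'\boldsymbol X$.

Choose measurably a $(p-q)\times r$ matrix $\boldsymbol O=\boldsymbol O(\boldsymbol\lambda_1,\boldsymbol\tau_1)$ whose columns are orthonormal and orthogonal to $\boldsymbol\lambda_1$ and $\boldsymbol\tau_1$. With an independent standard normal vector $\boldsymbol\zeta\in\mathbb R^r$, define
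$$\widetilde{\boldsymbol Z}:=\boldsymbol Z\boldsymbol O+\boldsymbol v\boldsymbol\zeta^\top/\|\boldsymbol v\|.$$
Here $\boldsymbol v\ne0$ almost surely, since $\boldsymbol Z^\top\boldsymbol v=\boldsymbol\tau_1$ has a density.

Let $\varrho$ be a version of that density with $\varrho(0)=0$. For fixed $\boldsymbol Z$, change variables from $\boldsymbol\tau_1$ to $\boldsymbol\lambda_1$. By Tonelli's theorem,
$$\mathbb P\big(\mathcal E\cap\{\widetilde{\boldsymbol Z}\in\mathcal B_{\boldsymbol w}\}\big)=\int\mathbb E\Big[\mathbf 1\{\boldsymbol Z\boldsymbol\lambda_1\in\mathcal O\}\,\mathbf 1\{\widetilde{\boldsymbol Z}\in\mathcal B_{\boldsymbol w}\}\,\varrho(\boldsymbol Z^\top\boldsymbol v)\det(\boldsymbol Z^\top\boldsymbol J\boldsymbol Z)\Big]d\boldsymbol\lambda_1.\tag{14}$$
Inside the integral, $\boldsymbol v$, $\boldsymbol w=\boldsymbol v+\boldsymbol o$ and $\boldsymbol J$ are evaluated at $\boldsymbol Z\boldsymbol\lambda_1$, and $\boldsymbol O=\boldsymbol O(\boldsymbol\lambda_1,\boldsymbol Z^\top\boldsymbol v)$.

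**Step 3: Conditioning.** Fix $\boldsymbol\lambda_1\ne0$. Condition first on $\boldsymbol Z\boldsymbol\lambda_1$, which fixes $\boldsymbol v$, $\boldsymbol w$ and $\boldsymbol J$. Only the case $\boldsymbol v\ne0$ contributes to (14). Condition next on $\boldsymbol Z^\top\boldsymbol v$, which fixes $\boldsymbol O$.

Let $\boldsymbol P$ and $\boldsymbol P'$ be the projections on the orthogonal complements of $\boldsymbol v$ and $\boldsymbol\lambda_1$, respectively. The only part of $\boldsymbol Z$ that remains random is $\boldsymbol P\boldsymbol Z\boldsymbol P'$. It is distributed as $\boldsymbol P\boldsymbol W\boldsymbol P'$ for an independent Gaussian matrix $\boldsymbol W$. By the choice of $\boldsymbol O$, we have $\boldsymbol Z\boldsymbol O=\boldsymbol P\boldsymbol Z\boldsymbol P'\boldsymbol O$.

Let the two columns of $\boldsymbol O_\perp$ complete $\boldsymbol O$ to an orthogonal matrix. Since $\boldsymbol O^\top\boldsymbol P'\boldsymbol O_\perp=0$, the matrices $\boldsymbol Z\boldsymbol O$ and $\boldsymbol Z\boldsymbol O_\perp$ are conditionally independent. Condition also on $\boldsymbol Z\boldsymbol O_\perp$. Then $\widetilde{\boldsymbol Z}$ is a Gaussian matrix, and $\boldsymbol Z\boldsymbol O=\boldsymbol P\widetilde{\boldsymbol Z}$.

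Let $\boldsymbol\Pi$ be the projection orthogonal to the columns of $\boldsymbol J^{1/2}\boldsymbol Z\boldsymbol O_\perp$. The factorization of a Gram determinant gives
$$\det(\boldsymbol Z^\top\boldsymbol J\boldsymbol Z)=\det(\boldsymbol O_\perp^\top\boldsymbol Z^\top\boldsymbol J\boldsymbol Z\boldsymbol O_\perp)\,\det\big(\widetilde{\boldsymbol Z}^\top\boldsymbol P\boldsymbol J^{1/2}\boldsymbol\Pi\boldsymbol J^{1/2}\boldsymbol P\widetilde{\boldsymbol Z}\big).$$
The first factor is fixed under the conditioning, and (13) applies to the second. By the Cauchy–Schwarz inequality, (14) is at most $p\sqrt\varepsilon$ times the same integral without the indicator of $\mathcal B_{\boldsymbol w}$. That integral equals $\mathbb P(\mathcal E)\le1$. ■

**Lemma 2.** *Let $\boldsymbol W$ be an $n'\times r$ Gaussian matrix, and let $\boldsymbol A$ be a fixed positive definite $n'\times n'$ matrix. With probability at least $1-e^{-(\log^2n)/2}$,*
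$$\boldsymbol\delta^\top\boldsymbol A^{-1}\boldsymbol\delta\ge\frac{p-\rho_n}{\operatorname{tr}\boldsymbol A}\|\boldsymbol\delta\|^2\qquad\text{for all }\boldsymbol\delta\in\ker\boldsymbol W^\top.$$

Proof. Put $x=\sqrt r-1-\log n$. Since $q\le\sqrt n$, we have $x^2\ge p-\rho_n$. Let $\mathcal K$ be the set of unit vectors with $\operatorname{tr}(\boldsymbol A)\,\boldsymbol\delta^\top\boldsymbol A^{-1}\boldsymbol\delta\le x^2$. We may assume that it is nonempty. By the Cauchy–Schwarz inequality,
$$\mathbb E\max_{\mathcal K}\boldsymbol g^\top\boldsymbol\delta\le\mathbb E\|\boldsymbol A^{1/2}\boldsymbol g\|\,\max_{\mathcal K}\|\boldsymbol A^{-1/2}\boldsymbol\delta\|\le x.$$
By (F1), the expectation of $\min_{\mathcal K}\|\boldsymbol W^\top\boldsymbol\delta\|$ is at least $\log n$. This minimum is a 1-Lipschitz function of the entries of $\boldsymbol W$. By Gaussian concentration, it vanishes with probability at most $e^{-(\log^2n)/2}$. ■

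Below, $\widetilde O(x)$ denotes a quantity of norm at most $n^{o(1)}x$. All factors $n^{o(1)}$ and $n^{-o(1)}$ are nonrandom and uniform over the indices and the admissible values of the $a_k$.

**Lemma 3.** *Let $\boldsymbol A=\operatorname{diag}(a_1,\dots,a_{n'})$ be fixed, with $n'\le n$ and*
$$0<a_k\le2bK_n,\qquad\sum_ka_k=n,\qquad p\le(1-\eta_n)\nu(\boldsymbol A).$$
*Let $\boldsymbol W$ be an $n'\times r$ Gaussian matrix, and put $\boldsymbol\Theta=\boldsymbol A^{-1}-(p/n)\boldsymbol I$. With probability at least $1-e^{-c\log^2n}$, the matrix $\boldsymbol W$ has rank $r$ and the following statements hold.*

*i) For every $\boldsymbol\delta\in\ker\boldsymbol W^\top$, we have $\boldsymbol\delta^\top\boldsymbol\Theta\boldsymbol\delta\ge n^{-o(1)}\|\boldsymbol\delta\|^2$.*

*ii) Let $\boldsymbol G=\boldsymbol E(\boldsymbol E^\top\boldsymbol\Theta\boldsymbol E)^{-1}\boldsymbol E^\top$, where the columns of $\boldsymbol E$ form a basis of $\ker\boldsymbol W^\top$. For every set $I$ of at most $b$ indices,*
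$$\{1-p/\nu(\boldsymbol A)\}\,(\boldsymbol G^2)_{II}=\boldsymbol A_{II}^2+\widetilde O(n^{-1/2}).$$

Proof. Write $\eta=\eta_n$, $K=2bK_n$, $\ell=p/n$ and $\theta_k=1/a_k-\ell$.

**Step 1: Positivity on the null space.** Let $\xi=\eta/(2K)$ and $a_k'=a_k/(1-\xi a_k)$. Then
$$0\le\sum_ka_k'-n\le\frac{\xi}{1-\eta/2}\sum_ka_k^2.$$
Since $p\sum_ka_k^2/n^2\le1-\eta$, it follows that
$$\ell-\frac p{\sum_ka_k'}\le\frac{\xi(1-\eta)}{1-\eta/2}\le\xi(1-\eta/2).$$
Apply Lemma 2 to $\operatorname{diag}(a_k')$, whose inverse is $\boldsymbol A^{-1}-\xi\boldsymbol I$. For every unit vector $\boldsymbol\delta\in\ker\boldsymbol W^\top$,
$$\boldsymbol\delta^\top\boldsymbol\Theta\boldsymbol\delta\ge\frac{p-\rho_n}{\sum_ka_k'}+\xi-\ell\ge\frac{\xi\eta}2-\frac{\rho_n}n\ge\frac{\eta^2}{8K}.$$
This proves i). In particular, $\boldsymbol G\succeq0$ and $\boldsymbol G=\widetilde O(1)$.

**Step 2: Deleting rows.** Let $T=\{k:a_k\ge\eta/4\}$. Then $\sum_{k\in T}a_k\ge(1-\eta/4)n$, and the Cauchy–Schwarz inequality gives
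$$|T|\ge(1-\eta/4)^2\nu(\boldsymbol A)\ge(1+\eta/2)p.$$
Apply (F2) with $x=\log n$, and take a union bound over the $O(n^b)$ sets $I$ with $0\le|I|\le b$. Each submatrix of $\boldsymbol W$ with rows in $T\setminus I$ then has smallest singular value at least $n^{1/2-o(1)}$.

For $\boldsymbol z\in\mathbb R^r$, minimize $\boldsymbol\delta^\top\boldsymbol\Theta\boldsymbol\delta$ subject to $\boldsymbol W^\top\boldsymbol\delta=\boldsymbol z$ and $\boldsymbol\delta_I=0$. There is a feasible point $\boldsymbol\delta_0$, supported on $T\setminus I$, with $\boldsymbol\delta_0=\widetilde O(n^{-1/2}\|\boldsymbol z\|)$. Since $|\theta_k|\le4/\eta+1$ on $T$, the same bound holds for $\boldsymbol\Theta\boldsymbol\delta_0$.

By Step 1, the minimizer is unique. It equals $\boldsymbol\delta_0-\boldsymbol G^{(I)}\boldsymbol\Theta\boldsymbol\delta_0$, where $\boldsymbol G^{(I)}=\widetilde O(1)$ is the analogue of $\boldsymbol G$ for the subspace $\ker\boldsymbol W^\top\cap\{\boldsymbol\delta_I=0\}$. Denote the minimizer by $\boldsymbol L_I\boldsymbol z$, and put $\boldsymbol B_I=\boldsymbol L_I^\top\boldsymbol\Theta\boldsymbol L_I$. The first-order condition gives $\boldsymbol z^\top\boldsymbol B_I\boldsymbol z=\boldsymbol\delta_0^\top\boldsymbol\Theta\boldsymbol L_I\boldsymbol z$. Consequently,
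$$\boldsymbol L_I^\top\boldsymbol L_I=\widetilde O(n^{-1}),\qquad\boldsymbol B_I=\widetilde O(n^{-1}).\tag{15}$$

Define
$$\widehat\ell:=\operatorname{tr}\boldsymbol B_\emptyset,\qquad\widehat\gamma:=1+\operatorname{tr}(\boldsymbol L_\emptyset^\top\boldsymbol L_\emptyset).$$
Both are $\widetilde O(1)$, and $\widehat\gamma\ge1$. The maps $\boldsymbol L_I$ and $\boldsymbol L_\emptyset$ agree whenever $(\boldsymbol L_\emptyset\boldsymbol z)_I=0$, so their difference has rank at most $b$. Each matrix in (15) thus differs from its version for $I=\emptyset$ by a matrix of rank at most $2b$, and their traces differ by $\widetilde O(n^{-1})$.

The matrices $\boldsymbol L_I$ and $\boldsymbol B_I$ depend only on the rows outside $I$. Set them to zero when they are undefined or violate (15); this preserves their independence from the rows $\boldsymbol W_I$. By (F3) and another union bound,
$$\boldsymbol W_I\boldsymbol B_I\boldsymbol W_I^\top=\widehat\ell\,\boldsymbol I+\widetilde O(n^{-1/2}),\qquad\boldsymbol I+\boldsymbol W_I\boldsymbol L_I^\top\boldsymbol L_I\boldsymbol W_I^\top=\widehat\gamma\,\boldsymbol I+\widetilde O(n^{-1/2}).$$

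For any vector $\boldsymbol f$, the vector $\boldsymbol G\boldsymbol f$ maximizes $2\boldsymbol f^\top\boldsymbol\delta-\boldsymbol\delta^\top\boldsymbol\Theta\boldsymbol\delta$ over $\ker\boldsymbol W^\top$. Take $\boldsymbol f$ supported on $I$. For a given $\boldsymbol\delta_I$, the optimal remaining coordinates are $-\boldsymbol L_I\boldsymbol W_I^\top\boldsymbol\delta_I$. Optimizing over $\boldsymbol\delta_I$, and then computing $\|\boldsymbol G\boldsymbol f\|^2$, gives
$$(\boldsymbol G_{II})^{-1}=\boldsymbol\Theta_{II}+\boldsymbol W_I\boldsymbol B_I\boldsymbol W_I^\top,\qquad(\boldsymbol G^2)_{II}=\boldsymbol G_{II}\big(\boldsymbol I+\boldsymbol W_I\boldsymbol L_I^\top\boldsymbol L_I\boldsymbol W_I^\top\big)\boldsymbol G_{II}.$$
Since $0<G_{kk}\le n^{o(1)}$, the first identity shows that $\theta_k+\widehat\ell\ge n^{-o(1)}$ for all $k$. Put $u_k:=1/(\theta_k+\widehat\ell)$. Then
$$\boldsymbol G_{II}=\operatorname{diag}(u_k)_{k\in I}+\widetilde O(n^{-1/2}),\qquad(\boldsymbol G^2)_{II}=\widehat\gamma\operatorname{diag}(u_k^2)_{k\in I}+\widetilde O(n^{-1/2}).\tag{16}$$

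**Step 3: Identifying the constants.** For $I=\{k\}$, the two identities read
$$\theta_kG_{kk}=1-\{\widehat\ell+\widetilde O(n^{-1/2})\}G_{kk},\qquad(\boldsymbol G^2)_{kk}=\{\widehat\gamma+\widetilde O(n^{-1/2})\}G_{kk}^2.$$
Hence, however large $\theta_k$ is,
$$\theta_kG_{kk}=1-\widehat\ell u_k+\widetilde O(n^{-1/2}),\qquad\theta_k(\boldsymbol G^2)_{kk}=\widehat\gamma u_k(1-\widehat\ell u_k)+\widetilde O(n^{-1/2}).$$
Sum these relations over $k$, and use $\operatorname{tr}(\boldsymbol\Theta\boldsymbol G)=n'-r$ and $\boldsymbol G\boldsymbol\Theta\boldsymbol G=\boldsymbol G$. Since $p-r=O(\sqrt n)$, we obtain
$$p=\widehat\ell\sum_ku_k+\widetilde O(\sqrt n),\qquad\sum_ku_k=\widehat\gamma\Big(\sum_ku_k-\widehat\ell\sum_ku_k^2\Big)+\widetilde O(\sqrt n).\tag{17}$$
The first equation implies $\sum_ku_k\ge n^{1-o(1)}$.

For $x>-\min_k\theta_k$, define
$$\phi(x):=x-\frac p{\sum_k(\theta_k+x)^{-1}}.$$
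This function is convex. Indeed, $\{\sum_k(\theta_k+x)^{-1}\}^{-1}$ is the minimum of the affine functions $\sum_kc_k^2(\theta_k+x)$ over $\sum_kc_k=1$. Direct calculation gives
$$\phi(\ell)=0,\qquad\phi'(\ell)=1-p/\nu(\boldsymbol A)\ge\eta.$$
On the other hand, (17) gives
$$\phi(\widehat\ell)=\widetilde O(n^{-1/2}),\qquad\phi'(\widehat\ell)=1-\frac{p\sum_ku_k^2}{(\sum_ku_k)^2}=\frac1{\widehat\gamma}+\widetilde O(n^{-1/2}).$$
Both derivatives are at least $n^{-o(1)}$. By convexity, so is $\phi'$ between $\ell$ and $\widehat\ell$. Thus $\widehat\ell-\ell=\widetilde O(n^{-1/2})$, and
$$u_k-a_k=u_ka_k(\ell-\widehat\ell)=\widetilde O(n^{-1/2}).$$
It follows that $1/\widehat\gamma=1-p/\nu(\boldsymbol A)+\widetilde O(n^{-1/2})$. Substitution in (16) proves ii). ■

**Lemma 4.** *Let $\boldsymbol A\succeq0$ be a nonzero block diagonal matrix that is a measurable function of $\boldsymbol w$. Suppose that, with probability tending to one,*
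$$p\le(1-\eta_n)\nu(\boldsymbol A),\qquad\|\boldsymbol A\|\le2bK_n\operatorname{tr}(\boldsymbol A)/n.$$
*Then, with probability tending to one, the inverse in (6) exists and, uniformly over $\mathcal P_C$,*
$$\mathbb E_m\Big[\big\{\widehat V(\boldsymbol A)-\operatorname{tr}(\boldsymbol A^2\boldsymbol\Sigma)\big\}^2\Big]\le n^{-1+o(1)}\sigma^4\{\operatorname{tr}(\boldsymbol A^2)\}^2.$$

Proof. By homogeneity, we may assume that $\operatorname{tr}\boldsymbol A=n$. Then $\operatorname{tr}(\boldsymbol A^2)\ge n$.

For fixed $\boldsymbol w$, choose an orthonormal basis of the range of $\boldsymbol A$ made of eigenvectors, each supported on one cluster. The coordinates of a Gaussian matrix in this basis form a Gaussian matrix, to which Lemma 3 applies. Since $pe^{-(c/2)\log^2n}\to0$, Lemma 1 shows that the conclusions of Lemma 3 also hold for $\widetilde{\boldsymbol Z}$ with probability tending to one.

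Let $\mathcal M=\operatorname{range}(\boldsymbol A)\cap\ker\widetilde{\boldsymbol Z}^\top$, and let $\boldsymbol G$ be the corresponding matrix of Lemma 3 in the original coordinates. The space $\mathcal M_{\boldsymbol A}$ is contained in $\mathcal M$, with codimension at most $p+1-r=q+3$. Thus $\boldsymbol\Theta$ is positive definite on $\mathcal M_{\boldsymbol A}$, and $\boldsymbol G_{\boldsymbol A}=\widetilde O(1)$.

The matrix $\boldsymbol G_{\boldsymbol A}$ equals $\sum_j\boldsymbol e_j\boldsymbol e_j^\top$ for any basis $(\boldsymbol e_j)$ of $\mathcal M_{\boldsymbol A}$ that is orthonormal with respect to $\boldsymbol\Theta$. Extending this basis to $\mathcal M$ shows that $\boldsymbol G-\boldsymbol G_{\boldsymbol A}$ has rank at most $q+3$. Hence $\boldsymbol G^2-\boldsymbol G_{\boldsymbol A}^2$ has trace norm $\widetilde O(\sqrt n)$.

Put $\boldsymbol Q=\{1-p/\nu(\boldsymbol A)\}\boldsymbol G_{\boldsymbol A}^2$. Since $\boldsymbol Q\boldsymbol X=0$, we have $\widehat V(\boldsymbol A)=\boldsymbol\epsilon^\top\boldsymbol Q\boldsymbol\epsilon$. The matrix $\boldsymbol\Sigma$ is block diagonal, with $\|\boldsymbol\Sigma\|\le b\sqrt C\sigma^2$. Summing Lemma 3 ii) over the clusters and adding the trace norm bound gives
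$$\mathbb E_m[\widehat V(\boldsymbol A)]-\operatorname{tr}(\boldsymbol A^2\boldsymbol\Sigma)=\widetilde O(\sigma^2\sqrt n).$$
Finally, let $\boldsymbol Q_{ij}$ be the block of $\boldsymbol Q$ for clusters $i$ and $j$, and let $\boldsymbol\epsilon_i$ be the error vector of cluster $i$. By independence between clusters,
$$\mathbb V_m(\boldsymbol\epsilon^\top\boldsymbol Q\boldsymbol\epsilon)=\sum_i\mathbb V_m(\boldsymbol\epsilon_i^\top\boldsymbol Q_{ii}\boldsymbol\epsilon_i)+4\sum_{i<j}\operatorname{tr}(\boldsymbol Q_{ij}\boldsymbol\Sigma_j\boldsymbol Q_{ji}\boldsymbol\Sigma_i).$$
The right side is $O\{\sigma^4\operatorname{tr}(\boldsymbol Q^2)\}=\widetilde O(\sigma^4n)$. The mean squared error is therefore $\widetilde O(\sigma^4n)$, and $\operatorname{tr}(\boldsymbol A^2)\ge n$ completes the proof. ■
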